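# Percolation Interplay: Polylogarithmic-Depth GNNs with a Global Workspace Match the Two-Class Bayes Risk on Every Graph, up to a Logarithmic Factor in Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Graph Neural Networks (GNNs) tend to do better on test nodes that are well connected to the training set. Which notion of connection determines the attainable error, and whether a tractable network can attain it, is well understood mainly on special graphs. We study both questions for two classes on an arbitrary $n$-node graph. Each edge carries an independent noisy observation, of known law and possibly very weak, of whether its endpoints agree. The *percolation interplay* of a test node is the probability that it stays connected to the training set when edges are kept in proportion to their signal strength. This quantity is known to limit every predictor under uniformly random test labels. We prove that a GNN with a global workspace attains it in squared loss, up to a factor $O(\log n)$ in strength and an inverse-polynomial additive error, at every node and for every labeling. The network has depth $O(\log^3 n)$, polynomial width and at most $n$ memory slots. Its node-dependent weights are computed in randomized polynomial time. Consequently, with $O(\log n)$ independent copies of the observations, it matches the one-copy Bayes risk up to the same additive error. We also show that polylogarithmic depth requires a workspace of nearly linear capacity on some graphs.

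## 1 Introduction

Sun et al. (2024) proposed that generalization in transductive node classification is driven by the *interplay* between training and test nodes. They measured interplay by shortest-path lengths, placed it in a PAC-Bayesian bound, and designed a global workspace to increase it. An upper bound for one model class leaves two questions open. What structural quantity determines the best possible error at a test node? Can a shallow network with a workspace achieve that error?

We study these questions in the two-class model with noisy pairwise observations. It includes contextual stochastic block models with arbitrary pair affinities, signed networks, and spiked Wigner models with any variance profile. For general graphs, Abbe & Boix-Adserà (2018) and Polyanskiy & Wu (2018) bound the available information by a percolation probability. Efficient methods that approach such limits have relied on the geometry of trees, random graphs or grids (Table 1). On a general graph, the Bayes predictor is a marginal of a spin glass.

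**Table 1:** Guarantees relating graph structure to label prediction.

| Works | Graph | Guarantee |
|---|---|---|
| Sun et al. (2024) | any | upper bound on a GCN's train–test gap |
| Evans et al. (2000) | trees | sharp threshold |
| Massoulié (2014); Mossel et al. (2018) | homogeneous block model | efficient recovery down to the threshold |
| Abbe et al. (2018) | grids | recovery at low noise |
| Chen et al. (2016) | any | exact recovery by maximum likelihood, given large cuts |
| Abbe & Boix-Adserà (2018); Polyanskiy & Wu (2018) | any | impossibility, per node |
| This paper | any | efficient prediction, per node, within $O(\log n)$ in signal |

**Theory perspective:** we show that the percolation bound can be attained in polynomial time, up to a logarithmic factor in signal strength (Theorem 1). The observation laws must be known. Nothing is assumed about degrees, cycles, expansion or the split. The guarantee holds at each node, even if most other nodes cannot be classified.

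**Technical perspective:** the predictor alternates message passing with pooling in memory slots. Each slot holds a group of nodes whose relative labels have been decided. Sums over short paths decide the relative labels of further groups, which are then merged. Each round of merging shortens the long routes in the percolated graph, so polylogarithmically many rounds suffice at any diameter.

Within this model, the contributions are:

**1) New theory:** the gap between efficient and Bayes-optimal prediction is at most a factor $O(\log n)$ in the number of observations, up to inverse-polynomial error.

**2) Explicit method:** a workspace GNN of depth $O(\log^3 n)$ and polynomial width achieves this. Its weights are constructed rather than trained.

**3) Design consequences:** we obtain a guarantee for choosing the training set and a lower bound on workspace capacity.

## 2 Generalization Error Bound via Information Percolation

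### 2.1 Problem setup and preliminaries

**Transductive node classification.** Let $G=(V,E)$ be a known loopless multigraph with $n\ge2$ nodes and $m$ edges. The labels are $\sigma\in\{\pm1\}^V$, and those on a nonempty training set $S$ are revealed. Each edge $e$ with endpoints $a,b$ carries an observation $Y_e$ with known density $p_e^{x_e}$, where $x_e=\sigma_a\sigma_b$. The observations are independent given $\sigma$. A node feature is represented by an edge to an auxiliary training node with label $+1$.

**Scores and strengths.** Define

$$g_e=\frac{p_e^+-p_e^-}{p_e^++p_e^-}(Y_e),\qquad s_e=\frac12\int\frac{(p_e^+-p_e^-)^2}{p_e^++p_e^-}.$$

With $\bar p=(p_e^++p_e^-)/2$, we have $p_e^x=\bar p(1+xg_e)$, $\int g_e\bar p=0$ and $\int g_e^2\bar p=s_e$. Hence, for every fixed $\sigma$, the variables $X_e=x_eg_e$ are independent and satisfy

$$|X_e|\le1,\qquad \mathbb EX_e=s_e,\qquad \mathbb EX_e^2\le2s_e. \tag{1}$$

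A sign flipped with probability $(1-\lambda)/2$ has strength $\lambda^2$. In a block model, $E$ consists of all candidate pairs, and $Y_e$ records whether the pair is adjacent. If this has probability $a_e$ for equal labels and $b_e$ otherwise, then $s_e=(a_e-b_e)^2/[(a_e+b_e)(2-a_e-b_e)]$.

**Squared loss.** A predictor maps $(\sigma_S,Y)$ to values $f_v\in[-1,1]$. Its risk at $v$ is

$$\mathcal R_v(f,\sigma)=\mathbb E[(\sigma_v-f_v)^2\mid\sigma].$$

The zero predictor has risk 1, and the risk bounds the error probability of $\operatorname{sign}f_v$. The *Bayes risk* $\mathcal R_v^*$ is the least mean risk of any predictor when the labels outside $S$ are independent and uniform.

### 2.2 The derived structure-aware bound

**Definition 1 (Percolation interplay).** *Let $s_{ab}$ be the total strength of the edges between $a$ and $b$. For $t>0$, declare each pair $\{a,b\}$ open independently with probability $\min(1,ts_{ab})$. The interplay $\mathcal I_v(t)$ is the probability that open pairs connect $v$ to $S$.*

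The next lemma is the information-percolation bound of Abbe & Boix-Adserà (2018) and Polyanskiy & Wu (2018). Appendix B.1 adapts the latter's proof to squared loss and asymmetric laws.

**Lemma 1 (Interplay limits every predictor).** *For every $v$ and all training labels, $\mathcal R_v^*\ge1-\mathcal I_v(2)$.*

**Definition 2 (Workspace network).** *Each node $a$ holds a vector $H_a$, whose dimension is the width. Initially it contains $\sigma_a$ if $a\in S$, and is otherwise zero. A layer applies one of the following operations to a chosen set of coordinates.*

- *Message passing: $H_b\leftarrow\sum_{e:a\to b}g_eH_a$, summed over the edges at $b$.*
- *Node update: a node-dependent affine map, followed in each coordinate by the identity, the sign, clipping to $[-1,1]$, or multiplication by another coordinate.*
- *Workspace: a fixed partition assigns nodes to slots. Each slot sums the vectors of its nodes and returns the sum to them.*

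*The weights and partitions do not depend on $\sigma$ or $Y$.*

The main result is proved in Appendices B.2–B.4.

**Theorem 1 (A shallow workspace network attains the interplay).** *Let $0<\delta<1$, $\ell=\lceil\log_2(2n^2/\delta)\rceil$ and $\kappa=2^{26}\ell$. Given $G$, $S$ and the strengths, a randomized algorithm uses $\mathrm{poly}(m,n/\delta)$ arithmetic operations to construct a workspace network $f$. The network has $O(\ell^3)$ layers, width $\mathrm{poly}(n/\delta)$ and at most $n$ slots. With probability at least $1-\delta$ over the construction,*

$$\mathcal R_v(f,\sigma)\le1-\mathcal I_v(1/\kappa)+\delta\qquad\text{for all }v\in V\text{ and }\sigma\in\{\pm1\}^V. \tag{2}$$

**Corollary 1 (The computational gap is at most logarithmic).** *Suppose each observation is repeated $2\kappa=O(\log(n/\delta))$ times, independently given $\sigma$. With probability at least $1-\delta$, the network constructed for the repeated observations satisfies*

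$$\mathcal R_v(f,\sigma)\le\mathcal R_v^*+\delta\qquad\text{for all }v\text{ and }\sigma,$$

*where $\mathcal R_v^*$ is the Bayes risk with one copy.*

*Proof.* Repetition multiplies each $s_{ab}$ by $2\kappa$. The right side of (2) becomes $1-\mathcal I_v(2)+\delta$, with the interplay of the original instance. Apply Lemma 1. ∎

For Gaussian observations, repetition amounts to multiplying the signal-to-noise ratio. For Poisson edge counts, it amounts to multiplying the rates.

If all strengths are bounded below by a constant, logarithmically many copies reveal every $x_e$, and a statement like Corollary 1 is easy. Its content lies in weak and mixed signals. In a sparse block model $s_e$ has order $1/n$, so each pair remains almost uninformative after repetition.

**Interpreting structure imbalance.** Lemma 1 and Theorem 1 bound the attainable risk from both sides by the same function of the split. Distance to $S$ alone cannot do this. If the graph consists of $M$ internally disjoint $r$-hop paths from $v$ to $S$, with strength $s$ on each edge and $ts\le1$, then $\mathcal I_v(t)=1-(1-(ts)^r)^M$. Distance reduces interplay geometrically, and independent routes compensate for it.

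## 3 Attaining the Bound via the Global Workspace

**Intuition.** Multiplying scores along a path gives a weak estimate of the relative label of its endpoints. Summing over paths reduces the noise unless the paths overlap heavily. On a long chain of strong links, overlap makes the relative variance grow exponentially with the length. We therefore look for the *shortest* length at which some pair has a large path sum. Minimality limits the overlap, so that pair's relative label can be decided reliably.

Fix

$$\rho=2^{25}\ell,\qquad T_j=\frac{\rho^j}{(j+1)^4},\qquad \tau=6\ell^2.$$

Number the nodes so that $1\in S$, and let $o(A)$ be the least node of a set $A$.

**Paths between slots.** Let $P$ and $Q$ be partitions of $V$, with $P$ refining $Q$. A *$(P,Q)$-path* of length $j$ from $A$ to $B$ is a sequence $\gamma=(e_1,\dots,e_j)$ of oriented edges with two properties:

- $e_i$ leads from $A_{i-1}$ to $A_i$, where $A=A_0,\dots,A_j=B$ are blocks of $P$;
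- these $j+1$ blocks lie in distinct blocks of $Q$.

Appendix B.2 uses color coding to define weights $w(\gamma)\in[1/2,3/2]$ for which the following sums are efficiently computable:

$$Z_j(A,B)=\sum_\gamma w(\gamma)\prod_{e\in\gamma}s_e,\qquad F_j(A,B)=\sum_\gamma w(\gamma)\prod_{e=(a,b)\in\gamma}h_ah_bg_e. \tag{3}$$

Both range over the $(P,Q)$-paths of length $j$ from $A$ to $B$. The sign $h_a$ is the network's estimate of $\sigma_a\sigma_{o(A')}$, where $A'$ is the block of $P$ containing $a$.

**Step 1: assign slots from the structure.** Let $P_0$ consist of $S$ and singletons. For $i=0,\dots,\tau-1$, set $P=Q=P_i$ and repeat the following while possible.

1. Among all $(j,A,B)$ with $1\le j\le\ell$ and $Z_j(A,B)\ge T_j$, choose one with least $j$.
2. Record the *link* $(A,B,j,Q)$.
3. Merge the blocks of $Q$ containing $A$ and $B$, leaving $P$ unchanged.

Then set $P_{i+1}=Q$. Each link joins distinct blocks of $Q$. So the links of one round form a forest on $P_i$, and there are fewer than $n$ links overall. This step uses no observations.

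**Step 2: align the nodes in each slot.** Initially $h_a=\sigma_a\sigma_1$ on $S$ and $h_a=1$ elsewhere. In round $i$, the network computes $\operatorname{sign}F_j(A,B)$ for all links of that round in parallel, each with its recorded $Q$. Root each tree of links at the block containing its least node. Each node multiplies $h_a$ by the link signs on the route from its block to the root.

**Step 3: read out the predictions.** If $v$ shares a block of $P_\tau$ with $S$, output $f_v=\sigma_1h_v$.

Otherwise, let $\mu_{ij}$ be the sum $Z_j$ from the block of $S$ to the block of $v$, for $(P,Q)=(P_i,P_{i+1})$. Choose $i<\tau$ and $1\le j\le\ell$ maximizing $\mu_{ij}/T_j$. Output

$$f_v=\operatorname{clip}\!\left(\frac{\sigma_1h_vF_j}{2T_j}\right), \tag{4}$$

using the corresponding $F_j$ and the signs $h$ from the start of round $i$.

## 4 Further Study and Discussion

Proofs of the two formal statements below are in Appendix C.

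**Distant and out-of-batch nodes.** Lemma 1 applies to whichever edges a predictor can read. An $L$-layer network without a workspace is therefore limited by the interplay within $L$ hops. A network confined to one batch is limited by the interplay within that batch. The workspace gives access to the interplay of the whole graph at small depth. In this model it cannot help a node whose interplay is zero.

**How large the workspace must be.** A few slots of bounded precision do not suffice.

**Proposition 1.** *Let $2L+2$ divide $n$. There is a noiseless instance, with all labels independent and uniform, in which every node has Bayes risk zero and the following holds. Suppose the entire record of slot contents of an $L$-layer network takes at most $2^B$ values. Then its mean risk over a fixed half of the nodes is at least $1-3B(L+1)/n$.*

**Selecting the training set.** Sun et al. (2024) recommend spreading training nodes evenly over the graph. Percolation interplay turns this into the influence maximization problem of Kempe et al. (2003).

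**Corollary 2.** *Suppose $b$ nodes may be added to $S$ before any observations are seen. Let $\mathrm{OPT}$ be the largest expected value of $n^{-1}\sum_v(1-\mathcal R_v^*)$ over such choices. In randomized time $\mathrm{poly}(m,n/\delta)$, one can choose $b$ nodes and construct a network using $2\kappa$ copies such that, with probability at least $1-2\delta$,*

$$\frac1n\sum_v\big(1-\mathcal R_v(f,\sigma)\big)\ge(1-1/e)\,\mathrm{OPT}-2\delta\qquad\text{for all }\sigma.$$

**The logarithm.** The order of $\kappa$ in (2) is optimal for fixed $\delta\le1/2$, even with unlimited computation. Take a path with $n\ge3$ nodes and one labeled end. Make each link from $M=\lfloor\log_2(n-1)\rfloor$ parallel edges, each of which reveals $x_e$ with probability $1/2$ and is otherwise erased. At the far end, $\mathcal I_v(2/M)=1$, while $\mathcal R_v^*=1-(1-2^{-M})^{n-1}\ge1-1/e$. This example concerns Definition 1. It does not show that Corollary 1 needs logarithmically many copies.

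## 5 Conclusion and Further Discussion

For two classes with known pairwise observation laws, percolation interplay determines each node's attainable risk up to a logarithmic factor in signal and a small additive error. Message passing combined with a global workspace attains this risk at polylogarithmic depth on every graph.

**Limitations.** The result is theoretical, and its constants and width are large. It does not address learning the observation laws or finding the weights by gradient descent. The proof uses the fact that agreement relations compose, which fails for same/different observations with three or more classes. We do not know whether a constant number of copies suffices in Corollary 1.

## References

- E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements. arXiv:1404.4749, 2014.
- E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.
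- E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
- N. Alon, S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Trans. Algorithms*, 2010.
- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- A. Baranwal. The value of depth in message passing on sparse graphs. arXiv:2607.16676, 2026.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Inf. Theory*, 2016.
- D. Conlon, O. Janzer, J. Lee. More on the extremal number of subdivisions. *Combinatorica*, 2021.
- A. El Alaoui. Efficient $\mathbb Z_2$ synchronization on $\mathbb Z^d$ under symmetry-preserving side information. arXiv:2106.02111, 2021.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
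- D. Foster, D. Reichman, K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. arXiv:1703.02728, 2017.
- A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.
- S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
- S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 2004.
- D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- J. Ma, J. Deng, Q. Mei. Subgroup generalization and fairness of graph neural networks. *NeurIPS*, 2021.
- F. Marcoccia. Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
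- E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- Y. Polyanskiy, Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.
- H. Shirzad, D. Sutherland. Global communication or graph-specific memory? arXiv:2610.05874, 2026.
- J. Sun, K. Li, R. Chen, J. Li, C. Wu, Y. Ding, J. Yan. InterpGNN: Understand and improve generalization ability of transductive GNNs through the lens of interplay between train and test nodes. *ICLR*, 2024.

## A Related Works

**Generalization and memory in GNNs.** Ma et al. (2021), Sun et al. (2024) and Park et al. (2026) bound train–test gaps through feature or structural discrepancies. Our question concerns the attainable risk in a generative model. Baranwal (2026) studies the value of depth in the sparse contextual block model. Marcoccia (2026) and Shirzad & Sutherland (2026) analyze addressable and shared memory.

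**Recovery from pairwise observations.** The closest works are the two information-percolation papers, which supply the impossibility direction. Abbe et al. (2014) and Chen et al. (2016) study exact recovery of all labels. Globerson et al. (2014) and Foster et al. (2017) bound Hamming error on grids and other structured families. On their own graph families, these results and the thresholds in Table 1 can be sharper than Theorem 1.

**Techniques.** Path sums for community detection are due to Massoulié (2014) and Mossel et al. (2018). Hopkins & Steurer (2017) evaluate such sums by color coding (Alon et al., 1995). We use balanced families of colorings as in Alon & Gutner (2010). Aligning and merging groups appears in the multiscale lattice algorithms of Abbe et al. (2018) and El Alaoui (2021). Our rounds resemble Borůvka's algorithm.

Choosing a heavy family of paths whose proper subpaths are light parallels the admissible paths of Conlon et al. (2021). The moment bound combines hypercontractivity with the counting method of Janson et al. (2004). The new steps are the concentration estimate in Lemma 3 and the comparison with percolation in Lemma 4.

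## B Proofs in Section 2

### B.1 Proof of Lemma 1

Put $\eta_e=\min(1,2s_e)$ and $\mathcal A(E,S)=\mathbb E\big[\mathbb E[\sigma_v\mid\sigma_S,Y_E]^2\big]=1-\mathcal R_v^*$. Let $\mathcal C(E,S)$ be the probability that $v$ is connected to $S$ when each edge is kept independently with probability $\eta_e$. A union bound over parallel edges gives $\mathcal C(E,S)\le\mathcal I_v(2)$. We prove $\mathcal A\le\mathcal C$ by induction on $|E|$, for all $S$ and $\sigma_S$.

If $v\in S$, both equal 1. If $v\notin S$ and no edge leaves $S$, flipping all test labels preserves the observation law, so $\mathcal A=0$.

Otherwise, choose $e=(a,b)$ with $a\in S$ and $b\notin S$. Let $\mathcal F$ be generated by $(\sigma_S,Y_{E\setminus e})$, and write $\mathbb E[\sigma_v\mid\mathcal F,\sigma_b]=\alpha+\beta\sigma_b$ with $\mathcal F$-measurable coefficients. Given $(\mathcal F,\sigma_b)$, the observation $Y_e$ is independent of $\sigma_v$. Therefore

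$$\mathcal A(E,S)-\mathcal A(E\setminus e,S)=\mathbb E\big[\beta^2\operatorname{Var}(\mathbb E[\sigma_b\mid\mathcal F,Y_e]\mid\mathcal F)\big],$$

$$\mathbb E_{\sigma_b}\mathcal A(E\setminus e,S\cup b)-\mathcal A(E\setminus e,S)=\mathbb E\big[\beta^2\operatorname{Var}(\sigma_b\mid\mathcal F)\big].$$

Let $q=\Pr(x_e=1\mid\mathcal F)$. If $q\in\{0,1\}$, both variances vanish. Otherwise, Bayes' rule gives their ratio as

$$q(1-q)\int\frac{(p_e^+-p_e^-)^2}{qp_e^++(1-q)p_e^-}\le2s_e,$$

because the denominator is at least $q(1-q)(p_e^++p_e^-)$. The ratio is also at most 1. Thus

$$\mathcal A(E,S)\le(1-\eta_e)\mathcal A(E\setminus e,S)+\eta_e\,\mathbb E_{\sigma_b}\mathcal A(E\setminus e,S\cup b).$$

The function $\mathcal C$ satisfies the same recursion with equality. ∎

### B.2 Computing the path sums

**Lemma 2.** *With probability at least $1-\delta$, the weights defined below lie in $[1/2,3/2]$ for all $P$, $Q$ and all paths of length at most $\ell$. The construction of Section 3 then meets the time, depth, width and slot bounds of Theorem 1.*

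*Proof.* **Weights.** Draw

$$N=\left\lceil12e^{\ell+1}\ln\big(2(n+1)^{\ell+1}/\delta\big)\right\rceil=\mathrm{poly}(n/\delta)$$

independent uniform colorings $\chi:V\to[\ell+1]$. A set of $j+1\le\ell+1$ nodes receives distinct colors with probability $\pi_j\ge(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Define its weight as the number of colorings injective on it, divided by $N\pi_j$.

By Chernoff's bound, this weight lies outside $[1/2,3/2]$ with probability at most $2e^{-N\pi_j/12}$. A union bound covers the at most $(n+1)^{\ell+1}$ sets. Let $w(\gamma)$ be the weight of the set of least nodes of the $Q$-blocks visited by $\gamma$.

**Recursion.** Fix $\chi$, $P$, $Q$ and a source $A\in P$. Give each block of $P$ the color of the least node of its $Q$-block. For $B\in P$ and $\Gamma\subseteq[\ell+1]$, put $U_0(B,\Gamma)=\mathbf 1\{B=A,\ \Gamma=\{\chi(A)\}\}$ and

$$U_{j+1}(B,\Gamma)=\mathbf 1\{\chi(B)\in\Gamma\}\sum_{b\in B}h_b\sum_{e:a\to b}g_e\,h_a\,U_j\big(P(a),\Gamma\setminus\{\chi(B)\}\big),$$

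where $P(a)$ is the block containing $a$. This sums over the walks whose blocks have distinct colors, and every such walk is a $(P,Q)$-path. Hence

$$F_j(A,B)=\frac1{N\pi_j}\sum_{\chi,\Gamma}U_j(B,\Gamma).$$

Replacing $g_e$ by $s_e$ and $h$ by 1 computes $Z_j$. Step 1 needs at most $n+\tau$ evaluations of all these sums, which proves the time bound.

**Layers.** Store $U_j(B,\cdot)$ at every node of $B$. One step of the recursion uses one message-passing layer, one workspace layer with partition $P$, and $O(1)$ node updates. Give each link, and the readout from $S$, its own $N2^{\ell+1}$ channels. All sums of a round then take $O(\ell)$ layers.

Broadcast the link signs through one slot, with one channel per link. Each node multiplies the signs it needs in $O(\log n)$ layers of pairwise products. The label $\sigma_1$ is broadcast once at the start, and each node keeps its chosen readout in a spare channel. The total depth is $O(\tau\ell)=O(\ell^3)$. ∎

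From now on, fix colorings for which the weight bounds hold. The partitions and links are then deterministic.

### B.3 Concentration of path sums

Fix $\sigma$. If the signs $h$ are correct, the products in (3) telescope to give

$$F_j(A,B)=\sigma_{o(A)}\sigma_{o(B)}\Phi,\qquad \Phi=\sum_\gamma w(\gamma)\prod_{e\in\gamma}X_e. \tag{5}$$

**Lemma 3.** *Fix $P$, $Q$ and $1\le j\le\ell$. Suppose $Z_i(A',B')<T_i$ for all $1\le i<j$ and all blocks $A',B'$. For any $A,B$, let $\mu=Z_j(A,B)=\mathbb E\Phi$. Then:*

*(a) $\operatorname{Var}\Phi\le\mu T_j$.*

*(b) If $\mu\ge T_j$, then $\Pr(\Phi\le0)\le8^{-\ell}$.*

We use Bonami's (1970) inequality: a multilinear polynomial $p$ of degree $r$ in independent uniform signs satisfies $\|p\|_q\le(q-1)^{r/2}\|p\|_2$ for $q\ge2$.

*Proof.* **Expansion.** Put $\xi_e=X_e-s_e$. By (1), these variables are independent and centered, with $|\xi_e|\le2$ and $\mathbb E\xi_e^2\le2s_e$.

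For $J\subseteq[j]$ and a tuple $\mathbf e=(e_i)_{i\in J}$ of oriented edges, define

$$c_J(\mathbf e)=\sum_{\gamma:\ \gamma_i=e_i\ (i\in J)}w(\gamma)\prod_{i\notin J}s_{\gamma_i}.$$

Then $c_\varnothing=\mu$, and

$$\Phi-\mu=\sum_{J\ne\varnothing}\Phi_J,\qquad \Phi_J=\sum_{\mathbf e}c_J(\mathbf e)\prod_{i\in J}\xi_{e_i}.$$

A path has distinct edges, so $\Phi_J$ is multilinear and homogeneous of degree $r=|J|$.

**Coefficients.** Deleting the positions in $J\ne\varnothing$ leaves gaps of lengths $j_0,\dots,j_r\ge0$, with $\sum_i(j_i+1)=j+1$. Each gap is a $(P,Q)$-path shorter than $j$, with endpoints fixed by $A$, $B$ and $\mathbf e$. Since $w\ge1/2$, the unweighted sum over a gap is at most $2T_{j_i}$. This also holds for an empty gap, as $T_0=1$. Dropping the constraints between gaps gives

$$c_J(\mathbf e)\le\frac32\prod_{i=0}^r2T_{j_i}\le\Big(\frac6\rho\Big)^ru_J^2\,T_j,\qquad u_J:=\frac{(j+1)^2}{\prod_i(j_i+1)^2}. \tag{6}$$

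A largest gap has $j_i+1\ge(j+1)/(r+1)$, which bounds $u_J$. To sum over $J$, choose the index of a largest gap and sum freely over the other $r$ lengths. This yields

$$u_J\le(r+1)^2\le4^r,\qquad \sum_{|J|=r}u_J\le(r+1)^3(\pi^2/6)^r\le16^r. \tag{7}$$

**Symmetrization.** Take $k=1$ for (a) and $k=\lceil\ell/r\rceil$ for (b). In both cases, $kr\le2\ell$ and $(k-1)r\le\ell$.

For a centered variable $\xi$, an independent copy $\xi'$, an independent uniform sign $\varepsilon$ and a convex function $\varphi$,

$$\mathbb E\varphi(\xi)\le\mathbb E\varphi(\varepsilon(\xi-\xi'))\le\mathbb E\varphi(2\varepsilon\xi).$$

Apply this to each variable of $\Phi_J^{2k}$, and then apply Bonami's inequality conditionally on $\xi$. Each monomial arises from at most $2^rr!\le(2r)^r$ oriented tuples. Cauchy–Schwarz and (6) therefore give

$$\|\Phi_J\|_{2k}^2\le(8k)^r(2r)^r\Big\|\sum_{\mathbf e}c_J(\mathbf e)^2\prod_{i\in J}\xi_{e_i}^2\Big\|_k\le\Big(\frac{384kr}\rho\Big)^ru_J^2\,T_j\,\|W\|_k, \tag{8}$$

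where $W=\sum_{\mathbf e}c_J(\mathbf e)\prod_{i\in J}\zeta_{e_i}$ and $\zeta_e=\xi_e^2/4$.

**Moments of $W$.** We have $0\le\zeta_e\le1$ and $\mathbb E\zeta_e\le s_e$. In case (a), this gives $\|W\|_1\le\mu$.

In case (b), expand $W^k$ as a sum over $k$ tuples. The expectation of each product of $\zeta$'s is at most the product of $s_e$ over the distinct edges that occur. Charge each edge to the first tuple containing it, and sum the tuples from last to first. We obtain

$$\|W\|_k\le\max_{D\subseteq E,\ |D|\le\ell}\ \sum_{\mathbf e}c_J(\mathbf e)\prod_{i\in J:\ e_i\notin D}s_{e_i}.$$

Group the terms by $J'=\{i\in J:e_i\in D\}$. There are at most $(2\ell)^{|J'|}$ choices for the entries in $J'$. Summing over the other entries gives at most $c_{J'}$. For nonempty $J'$, (6) and (7) bound this by $(96/\rho)^{|J'|}T_j$. Since $T_j\le\mu$,

$$\|W\|_k\le\mu\,(1+192\ell/\rho)^r\le2^r\mu.$$

**Conclusion.** In both cases, (8) gives $\|\Phi_J\|_{2k}^2\le(1536\ell/\rho)^ru_J^2\,\mu T_j$, and $1536\ell/\rho\le2^{-14}$. Put $\Phi^{(r)}=\sum_{|J|=r}\Phi_J$. By (7),

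$$\|\Phi^{(r)}\|_{2k}\le8^{-r}\sqrt{\mu T_j}.$$

Summing over $r$ with $k=1$ proves (a). For (b), Markov's inequality gives

$$\Pr\big(|\Phi^{(r)}|\ge2^{-r}\mu\big)\le4^{-2kr}\le16^{-\ell}.$$

If none of these events occurs, then $|\Phi-\mu|<\mu$. Their union has probability at most $\ell\,16^{-\ell}\le8^{-\ell}$. ∎

### B.4 Proof of Theorem 1

The stopping rule of Step 1 ensures that, for each pair $(P,Q)=(P_i,P_{i+1})$,

$$Z_j(A,B)<T_j\qquad\text{for all }A,B\text{ and }1\le j\le\ell. \tag{9}$$

**Lemma 4.** *Suppose $v$ and $S$ lie in different blocks of $P_\tau$. Let $\theta=\max_{i,j}\mu_{ij}/T_j$, with $\mu_{ij}$ as in Step 3. Then $\mathcal I_v(1/\kappa)\le\theta/4+\delta/2$.*

*Proof.* Run the percolation of Definition 1 with $t=1/\kappa=1/(2\rho)$. Call an edge open if its pair is open. A $(P,Q)$-path uses distinct pairs, so a union bound gives

$$\Pr(\text{some }(P,Q)\text{-path of length }j\text{ from }A\text{ to }B\text{ is open})\le2t^jZ_j(A,B). \tag{10}$$

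Let $\mathcal B$ be the event that, for some $i<\tau$, a $(P_i,P_{i+1})$-path of length $\ell$ is open. By (9) and (10),

$$\Pr(\mathcal B)\le2\tau n^2\,2^{-\ell}(\ell+1)^{-4}\le n^22^{-\ell}\le\delta/2.$$

Suppose $v$ is connected to $S$ and $\mathcal B$ does not occur. Let $d_i$ be the distance from $S$ to $v$ in the open graph after contracting the blocks of $P_i$. Then $n>d_0\ge\dots\ge d_\tau\ge1$.

A shortest path at level $i$ contains $\lfloor d_i/\ell\rfloor$ edge-disjoint stretches of $\ell$ consecutive edges. Because $\mathcal B$ does not occur, each stretch visits some block of $P_{i+1}$ twice. Each stretch therefore loses at least one edge at the next level:

$$d_{i+1}\le d_i-\lfloor d_i/\ell\rfloor.$$

When $d_i\ge\ell$, this gives $d_{i+1}\le(1-\frac1{2\ell})d_i$. There are thus at most $2\ell\ln n\le2\ell^2$ rounds with $d_i\ge\ell$. At most $\ell$ further rounds have $d_{i+1}<d_i$. Since $\tau=6\ell^2$, at least $\tau/2$ rounds satisfy $d_{i+1}=d_i<\ell$.

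In each such round, a shortest path visits distinct blocks of $P_{i+1}$, since otherwise the distance would drop. It is therefore an open $(P_i,P_{i+1})$-path from the block of $S$ to the block of $v$. Taking the expected number of these rounds and using (10),

$$\frac\tau2\big(\mathcal I_v(t)-\Pr(\mathcal B)\big)\le\sum_{i<\tau}\sum_{j=1}^{\ell}2t^j\mu_{ij}\le2\tau\theta\sum_{j\ge1}\frac{2^{-j}}{(j+1)^4}\le\frac{\tau\theta}8.\qquad∎$$

*Proof of Theorem 1.* Fix $\sigma$. Let $\mathcal G$ be the event that the polynomial $\Phi$ in (5) is positive for every recorded link. Each link was chosen with least $j$, so Lemma 3(b) applies to it. Hence $\Pr(\mathcal G^c)\le n8^{-\ell}$. These polynomials depend only on the variables $X_e$ and the deterministic schedule, so reusing observations across rounds does not affect this bound.

On $\mathcal G$, induction over the rounds and (5) show that all link signs and all signs $h$ are correct. The output then equals that of the ideal predictor $f^\circ$, which performs Step 3 with the correct signs $h$. The loss is at most 4, so

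$$\mathcal R_v(f,\sigma)\le\mathcal R_v(f^\circ,\sigma)+4n8^{-\ell}\le\mathcal R_v(f^\circ,\sigma)+\delta/2.$$

If $v$ shares a block of $P_\tau$ with $S$, then $f_v^\circ=\sigma_v$ and (2) follows.

Otherwise, (4) and (5) give $\sigma_vf_v^\circ=\operatorname{clip}(\Phi/(2T_j))$, where $\mathbb E\Phi=\theta T_j$. By (9), $\theta<1$ and Lemma 3(a) applies. Clipping cannot increase the loss, so

$$\mathcal R_v(f^\circ,\sigma)\le\mathbb E\Big(1-\frac{\Phi}{2T_j}\Big)^2\le1-\theta+\frac{\theta^2+\theta}4\le1-\frac\theta2.$$

By Lemma 4, this is at most $1-\mathcal I_v(1/\kappa)+\delta/2$, which proves (2). Lemma 2 gives the resource bounds. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 1

Take $M=n/(2L+2)$ disjoint paths of $2L+2$ nodes, with $Y_e=x_e$. Put the first node of each path in $S$, and call its label $z_i$. Every label on path $i$ equals $z_i$ times a known function of $Y$, so all Bayes risks vanish.

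Half of the nodes are more than $L$ hops from $S$. Their outputs are functions of $Y$ and the record $\mathcal T$ of slot contents. Given $Y$, the $z_i$ are independent and uniform. Pinsker's inequality and the chain rule for mutual information give

$$\sum_i\mathbb E\big[\mathbb E[z_i\mid Y,\mathcal T]^2\big]\le2\sum_iI(z_i;\mathcal T\mid Y)\le2H(\mathcal T)\le2B\ln2.$$

The mean risk on these nodes is therefore at least $1-2B\ln2/M\ge1-3B(L+1)/n$. ∎

### C.2 Proof of Corollary 2

For a set $A$ of added training nodes, let $\Psi(A)$ be the average of $\mathcal I_v(2)$ for the training set $S\cup A$. Lemma 1 gives $\mathrm{OPT}\le\max_{|A|=b}\Psi(A)$.

Sample $O((n+\log(1/\delta))/\delta^2)$ percolated graphs. Let $\widehat\Psi(A)$ be the empirical mean fraction of nodes connected to $S\cup A$. By Hoeffding's inequality and a union bound, $|\widehat\Psi-\Psi|\le\delta/2$ on all sets, with probability at least $1-\delta$.

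The function $\widehat\Psi$ is a coverage function, so it is nonnegative, monotone and submodular. Greedy selection attains a fraction $1-1/e$ of its maximum over sets of size $b$ (Nemhauser et al., 1978). The selected set thus has $\Psi(A)\ge(1-1/e)\mathrm{OPT}-\delta$. Apply Theorem 1 to $S\cup A$ with $2\kappa$ copies and average (2) over $v$. ∎
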